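\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\st}{\quad\text{s.t.}\quad}

\title{A quadratically convergent penalty method for local solutions of nonlinear optimization with least constraint violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an objective over the points of least $\ell_1$ constraint violation. The exact penalty SQP method of Liu and Dai reaches a D-stationary point, which need not be stationary for the objective on that set. We present a penalty SQP method whose subproblems are convex quadratic programs and linear systems. On every real-analytic problem with bounded iterates, feasible or not, it converges Q-quadratically to a local solution: the limit locally minimizes the violation, and locally minimizes the objective among the points with that violation. No constraint qualification, strict complementarity, second-order condition, exactness of the penalty or isolatedness is assumed. For data of finite smoothness, suppose that at the limit the violation grows with order $a$ away from its minimizers, and the objective with order $b$ along them. Then $C^{ab,\nu}$ data give Q-order $1+\nu$. No deterministic method has a higher order, and none is superlinear for all such problems with $C^{ab-1,1}$ data.
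\end{abstract}

\section{Introduction}

We study the nonlinear program
\begin{equation}\label{nlp}
\min\ f(x)\st h(x)=0,\quad g(x)\ge0,
\end{equation}
where the data $f:\R^n\to\R$, $h:\R^n\to\R^{m_{\mathcal E}}$ and $g:\R^n\to\R^{m_{\mathcal I}}$ are at least $C^2$ and the constraints may be inconsistent. Put
\[
c(x)=\|h(x)\|_1+\|\max\{0,-g(x)\}\|_1,\qquad P_\rho(x)=\rho f(x)+c(x).
\]
The associated optimization with least constraint violation is
\begin{equation}\label{lcv}
\min\ f(x)\st x\in\operatorname{argmin}c.
\end{equation}

Liu and Dai \cite{LD} call $x^*$ a {\bf D-stationary point} if it is stationary for $c$ and there are $\rho\ge0$, $\mu$ and $\lambda\ge0$ such that, at $x^*$,
\begin{equation}\label{dstat}
\rho\nabla f-\nabla h\,\mu-\nabla g\,\lambda=0,\qquad \mu_ih_i=-|h_i|,\qquad \lambda_ig_i=-\max\{0,-g_i\}.
\end{equation}
The point is {\bf DL-stationary} if $\rho>0$ and {\bf DZ-stationary} if $\rho=0$. Their main theorem states that an exact penalty sequential quadratic programming (SQP) method ends at an approximate D-stationary point \cite[Theorem 5.8]{LD}. They also obtain quadratic rates when the iterates converge to a point satisfying linear independence, strict complementarity and a second-order sufficient condition \cite[Theorems 6.3 and 6.7]{LD}.

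A small example shows what these results leave open:
\begin{equation}\label{ex}
\min\ (x_1-1)^2-6x_2\st 1+x_1^2x_2^2+x_2^4=0.
\end{equation}
The violation is least on the axis $x_2=0$. Every point of the axis is DZ-stationary, but only $(1,0)$ solves \eqref{lcv}, and neither local theorem of \cite{LD} applies there. Moreover, there are strict local minimizers of $P_\rho$ that tend to the origin as $\rho\to0$ (Example \ref{spurious}). Can a penalty method be made to find the solution of such a problem, and to find it rapidly?

Rapid convergence to infeasible stationary points was established by Byrd, Curtis and Nocedal \cite{BCN}, Burke, Curtis and Wang \cite{BCW}, and Dai, Liu and Sun \cite{DLS}. Their assumptions make the limit an isolated minimizer of the violation, so the objective plays no part in determining it. Dai and Zhang \cite{DZ,DZa} developed the least-violation model and treated its convex case by the augmented Lagrangian method; see also \cite{ACT}. For nonconvex data, that method reaches least-violation solutions if its nonconvex subproblems are minimized globally \cite{BMP,DM}. Cao et al.\ \cite{Cao} bound the cost of approximate stationarity in smooth nonconvex problems with the same two-level form.

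For degenerate problems with one level, superlinear convergence is known under a second-order sufficient condition without constraint qualifications \cite{IS,W}. Hang and Sarabi \cite{HS} prove this for a composite class containing $P_\rho$. Anitescu \cite{A} needs quadratic growth and the Mangasarian--Fromovitz condition, and $p$-factor methods \cite{SPT} rely on a higher-order regularity condition. We know of no published superlinear rate for nonconvex problems \eqref{lcv} in which, as in \eqref{ex}, the minimizers of $c$ are not isolated and no penalty parameter is exact.

We add two devices to the penalty SQP method: one extra starting point per outer iteration, and Newton steps on a deflated system. For bounded iterates we prove the following.
\begin{enumerate}
\item For real-analytic data, the method converges Q-quadratically to a \emph{local solution} of \eqref{lcv}, with no regularity assumption (Theorems \ref{global} and \ref{main}). This gives one answer to the request for a ``good'' D-stationary point that closes \cite{LD}. For $C^2$ data, the cluster points of the outer iterates are still D-stationary, and they locally minimize $c$ (Theorem \ref{smooth}).
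\item For $C^{p,\nu}$ data, a growth condition of order $p$ at the limit gives Q-order $1+\nu$ (Theorem \ref{main}). The assumptions of both local theorems of \cite{LD} imply the case $p=2$, $\nu=1$.
\item Growth orders $a$ and $b$ at the two levels give $p=ab$. Neither this number of derivatives nor the order $1+\nu$ can be improved, and analyticity in item 1 cannot be weakened to $C^\infty$ (Theorem \ref{lower}).
\end{enumerate}
The rates are asymptotic. We do not bound the length of the initial phase; even testing local optimality is NP-hard \cite{MK}.

Several tools are borrowed. The inner iteration is Fletcher's S$\ell_1$QP \cite{F}, as in \cite{LD}. Restarts from nearby points are familiar from basin hopping \cite{WD}, and dense sets of trial points from direct search \cite{AD}. Lemma \ref{capture} adapts the length estimate of \L ojasiewicz \cite{L,AMA}. Deflation comes from the solution of singular equations \cite{LVZ}. We use its Schur complement form \cite{GY,HMS}, and its stabilization at nonisolated zeros goes back to Hauenstein and Wampler \cite{HW}. The difficulty specific to \eqref{lcv} is that both optimal values are unknown and that \eqref{dstat} does not single out the solutions. Propositions \ref{defA} and \ref{defB} and Lemmas \ref{values} and \ref{capture} deal with it.

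Section 2 defines the solution concept and the growth condition. Section 3 develops the deflation, and Section 4 states the algorithm. Sections 5 and 6 treat global and local convergence. Section 7 works out three examples, and Section 8 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\B(x,R)$ is an open ball. The class $C^{p,\nu}$, $0<\nu\le1$, consists of the $C^p$ functions whose $p$th derivatives are locally $\nu$-H\"older. The letters $C$ and $\kappa$ denote positive constants that do not depend on iteration counters and may change between occurrences.

\section{Solutions with least constraint violation and an illustrative example}

Let $F=(h,-g):\R^n\to\R^m$ and $Y=\prod_i[\underline y_i,1]$, where $\underline y_i=-1$ for an equality and $\underline y_i=0$ for an inequality. Then $c=\psi\circ F$ with $\psi(t)=\max_{y\in Y}y^Tt$. We measure stationarity by the continuous function
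\begin{equation}\label{E}
E_\rho(x)=\min_{y\in Y}\big(\|\rho\nabla f(x)+\nabla F(x)y\|^2+c(x)-y^TF(x)\big)^{1/2}.
\end{equation}
It vanishes exactly at the stationary points of $P_\rho$, and
\begin{equation}\label{Elip}
|E_\rho(x)-E_0(x)|\le\rho\|\nabla f(x)\|.
\end{equation}
Writing $y=(-\mu,\lambda)$ shows that every zero of $E_0$ is D-stationary, whatever $f$ is. Our target is stronger.

\begin{definition}
A point $x^*$ is an \emph{$R$-solution} if every $x\in\B(x^*,R)$ satisfies either $c(x)>c(x^*)$, or $c(x)=c(x^*)$ and $f(x)\ge f(x^*)$. It is a \emph{local solution} of \eqref{lcv} if it is an $R$-solution for some $R>0$. It has \emph{growth of order $p$} if
\begin{equation}\label{G}
\max\{c(x)-c(x^*),\ f(x)-f(x^*)\}\ge\kappa\|x-x^*\|^p\quad\text{for all $x$ near $x^*$.}
\end{equation}
\end{definition}

The feasible local solutions are the local minimizers of \eqref{nlp}. The first part of the next result covers Assumptions 6.1--6.2 ($\rho>0$) and Assumption 6.4 ($\rho=0$) of \cite{LD}.

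\begin{proposition}\label{growth}
(1) Let $E_\rho(x^*)=0$ with minimizer $y$ in \eqref{E}, and let $A=\{i:F_i(x^*)=0\}$. Suppose that $\underline y_i<y_i<1$ for $i\in A$, and that the Hessian of $\rho f+y^TF$ at $x^*$ is positive definite on $\ker\nabla F_A(x^*)^T$. Then \eqref{G} holds with $p=2$.

(2) Let $S=\{x:c(x)=c(x^*)\}$ and let $a,b$ be positive integers. Suppose that, near $x^*$,
\begin{equation}\label{ab}
c(x)-c(x^*)\ge\kappa\operatorname{dist}(x,S)^a,\qquad f(x)-f(x^*)\ge\kappa\|x-x^*\|^b\ \text{ if }x\in S.
\end{equation}
Then \eqref{G} holds with $p=ab$.
\end{proposition}
\begin{proof}
(1) We have $c-y^TF\ge\kappa\|F_A\|$. For any $M$, therefore, $P_\rho\ge\rho f+y^TF+M\|F_A\|^2$ near $x^*$, with equality at $x^*$. For large $M$ the right side has zero gradient and a positive definite Hessian at $x^*$. So $P_\rho(x)-P_\rho(x^*)\ge\kappa\|x-x^*\|^2$, and this difference is at most $1+\rho$ times the maximum in \eqref{G}.

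(2) Let $\delta\in[0,1]$ be the maximum in \eqref{G}, and let $\bar x$ be a point of $S$ nearest to $x$. Then $\|x-\bar x\|\le C\delta^{1/a}$. Hence $f(\bar x)-f(x^*)\le C\delta^{1/a}$ and $\|\bar x-x^*\|\le C\delta^{1/(ab)}$. Now use the triangle inequality.
\end{proof}

\begin{example}\label{spurious}
In problem \eqref{ex} put $\rho=t^3$ and $x=tw$. Then
\[
P_\rho(tw)=1+t^3+t^4\big[w_1^2w_2^2+w_2^4-2w_1-6w_2+tw_1^2\big].
\]
At $t=0$ and $w=(1,1)$ the bracket has zero gradient and the positive definite Hessian $\left(\begin{smallmatrix}2&4\\4&14\end{smallmatrix}\right)$. By the implicit function theorem, $P_\rho$ has nondegenerate local minimizers tending to the origin. Yet the derivative of $f$ along $\operatorname{argmin}c$ equals $-2$ there. Exact local minimization of every penalty function thus does not ensure even first-order optimality for \eqref{lcv}.
\end{example}

\section{Deflation for the optimization with least constraint violation}

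In this section we construct a regular system $\Phi=0$ of at most n equations whose zeros near a local solution have the same values of $c$ and $f$ as that solution. Fix $p\in\{2,3,\dots,\infty\}$ such that the data are $C^p$. Vector fields act on functions by differentiation.

\begin{algorithm}[Deflation at $z$ with threshold $\tau\ge0$]\label{defl}
Set
\[
A=\{i:|F_i(z)|\le\tau\},\qquad \varphi=\sum_{F_i(z)>\tau}F_i+\sum_{F_i(z)<-\tau}\underline y_iF_i .
\]
Let $U_1$ be the list $(F_i)_{i\in A}$, let $N=\{1,\dots,n\}$ and $X_i=\partial/\partial x_i$, and let $\Phi$ be empty. Stage $s=1,2,\dots$ has three steps.
\begin{itemize}
\item[(a)] While some $(u,i)\in U_s\times N$ has $|X_iu(z)|>\tau$, take the first such pair in a fixed order. Record the \emph{pivot} function $\pi=X_iu$, append $u$ to $\Phi$, delete $i$ from $N$, and replace $X_l$ by $X_l-(X_lu/\pi)X_i$ for $l\in N$.
\item[(b)] Call $f$ \emph{admitted} at stage $s$ if $|X_if(z)|\le\tau$ for all $i\in N$.
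\item[(c)] Form $U_{s+1}$ by appending to $U_s$ the functions $X_iu$, $i\in N$, for $u\in U_s$, for $u=\varphi$ and, if $f$ is admitted, for $u=f$.
\end{itemize}
\end{algorithm}

Step (b) reflects the two levels of \eqref{lcv}: the objective supplies equations only once it is stationary in the directions that are still free.

The \emph{exact run} at $z^*$ uses $z=z^*$, $\tau=0$ and $p$ stages. It has at most $n$ pivots, so its system is complete after finitely many stages even if $p=\infty$. Denote that system by $\Phi^*$ and its zero set near $z^*$ by $Z$. In the exact run,
\begin{equation}\label{cphi}
\varphi\le c\le\varphi+\|F_A\|_1\quad\text{near }z^*.
\end{equation}

\begin{lemma}\label{structure}
(1) Perform finitely many stages, at most $p$. Near any point where the pivots, evaluated in order, are nonzero, the pivots are continuous, $\Phi$ is $C^1$, its Jacobian $\Phi'$ has full row rank, and $(X_i)_{i\in N}$ is a basis of $\ker\Phi'$. Moreover, $\Phi$ is $C^{1,\nu}$ there for $C^{p,\nu}$ data and analytic for analytic data.

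(2) If $E_0(z^*)=0$, every member of every list in the exact run vanishes at $z^*$. In particular $\Phi^*(z^*)=0$.

(3) For each sufficiently large integer $q$, the run with $\tau=1/q$ and $\min\{p,q\}$ stages returns $\Phi^*$ and its pivots for all $z$ in a neighborhood of $z^*$.
\end{lemma}
\begin{proof}
(1) By induction, the members of $U_s$ are rational expressions in derivatives of the data of order at most $s-1$. The coefficients of the fields and the quantities tested at stage $s$ are such expressions of order at most $s$. Only previously recorded pivots occur in denominators. This gives the smoothness claims.

The update in (a) preserves the properties that $X_l\Phi=0$ and that $X_l-\partial/\partial x_l$ is a combination of the $\partial/\partial x_i$, $i\notin N$. The field used in the $k$th pivot annihilates $\Phi_1,\dots,\Phi_{k-1}$ but not $\Phi_k$. So the gradients of the components are independent, and the $|N|$ independent fields $X_l$ span the kernel.

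(2) The claim holds for $U_1$. At the end of (a), $X_iu(z^*)=0$ for all $u\in U_s$. Since $E_0(z^*)=0$, the vector $\nabla\varphi(z^*)$ is a combination of the $\nabla F_l(z^*)$, $l\in A$, so also $X_i\varphi(z^*)=0$. The functions $X_if$ are appended only if they vanish at $z^*$.

(3) In the exact run consider the positive numbers $|F_i(z^*)|$ for $i\notin A$, the moduli of the pivots at $z^*$, and $\max_i|X_if(z^*)|$ at the stages where $f$ is not admitted. They form a finite set, because the fields change at most $n$ times. Take $1/q$ below all of them, with $q$ so large that $\Phi^*$ is complete after $\min\{p,q\}$ stages. These stages test finitely many functions, each continuous at $z^*$. By induction, the run at a nearby $z$ makes the same decisions.
\end{proof}

For analytic data, let $\X_s$ be the set of germs at $z^*$ of analytic vector fields that annihilate the components of $\Phi^*$ chosen in stages $1,\dots,s$. Then $\X_1\supset\X_2\supset\cdots$.

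\begin{lemma}\label{chain}
Let the data be analytic, $E_0(z^*)=0$, and $V_i\in\X_i$ for each $i$. For every finite $k$ with $1\le k\le p$,
\begin{align}
(V_k\cdots V_1u)(z^*)&=0&&\text{if $u=\varphi$ or $u=F_i$, $i\in A$},\label{ch1}\\
(V_k\cdots V_sf)(z^*)&=0&&\text{if $f$ is admitted at stage $s\le k$}.\label{ch2}
\end{align}
\end{lemma}
\begin{proof}
Let $I_s$ be the ideal of analytic germs generated by $U_s$. By Lemma \ref{structure}(1), each $V\in\X_s$ is a combination, with analytic coefficients, of the fields used in step (c) of stage $s$. Hence $V\varphi\in I_{s+1}$, and $Vf\in I_{s+1}$ if $f$ is admitted at stage $s$. The product rule also gives $VI_s\subset I_{s+1}$. Both functions in the statement therefore lie in $I_{k+1}$, whose members vanish at $z^*$ by Lemma \ref{structure}(2).
\end{proof}

In the next two proofs we use the components of $\Phi^*$ and the functions $x_i-z_i^*$, $i\in N$, as coordinates centered at $z^*$, with $N$ the final index set. The coordinate fields of the second group are the final $X_i$. They span the tangent spaces of $Z$ and belong to every $\X_s$.

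\begin{proposition}\label{defA}
Let the data be analytic, $p=\infty$, and let $z^*$ be a local solution. Then $c$ and $f$ are constant on $Z$ near $z^*$.
\end{proposition}
\begin{proof}
As $z^*$ locally minimizes $c$, we have $E_0(z^*)=0$. By \eqref{ch1}, all derivatives of positive order of $F_A|_Z$ and $\varphi|_Z$ vanish at $z^*$. These functions are analytic, hence constant, and so is $c|_Z$ by \eqref{cphi}. Consequently $z^*$ locally minimizes $f|_Z$, and $f$ is admitted once $\Phi^*$ is complete. Now \eqref{ch2} shows that $f|_Z$ is constant.
\end{proof}

\begin{proposition}\label{defB}
Let $p<\infty$ and $E_0(z^*)=0$, and let $z^*$ have growth of order $p$. Then $\Phi^*$ has $n$ components, so that $Z=\{z^*\}$.
\end{proposition}
\begin{proof}
Replace the data by their Taylor polynomials of degree $p$ at $z^*$. This changes neither $E_0(z^*)$ nor any decision in the $p$ stages. It changes $c$ and $f$ by $o(\|x-z^*\|^p)$, so \eqref{G} persists. We may thus use Lemma \ref{chain}.

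Suppose that $N\ne\emptyset$. Let $T$ be one of the final fields and $t$ its coordinate. By \eqref{ch1} and \eqref{cphi}, $c-c(z^*)=O(|t|^{p+1})$ on the $t$-axis. If $f$ is never admitted, we can choose $T$ with $Tf(z^*)\ne0$, and then $f<f(z^*)$ on one half of the axis near $z^*$. If $f$ is admitted at stage 1, then $f-f(z^*)=O(|t|^{p+1})$ on the axis by \eqref{ch2}. Both cases contradict \eqref{G}.

In the remaining case, $f$ is first admitted at a stage $s$ with $2\le s\le p$. The coordinate fields lying in $\X_{s-1}$ generate it, so one of them, say $H$ with coordinate $\eta$, has $Hf(z^*)\neq0$. Since $Tf(z^*)=0$, we have $H\ne T$. Restrict all functions to the $(t,\eta)$-plane.

For $u=\varphi$ or $u=F_i$, $i\in A$, formula \eqref{ch1} gives $T^kH^lu(z^*)=0$ whenever $l\le s-1$ and $1\le k+l\le p$. Formula \eqref{ch2} gives $T^kf(z^*)=0$ for $1\le k\le p-s+1$. Hence
\[
c(t,\eta)-c(z^*)=O\big(|\eta|^s+(|t|+|\eta|)^{p+1}\big),\qquad f(t,0)-f(z^*)=O(|t|^{p-s+2}).
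\]
The implicit function theorem yields $\eta(t)=O(|t|^{p-s+2})$ with $f(t,\eta(t))=f(z^*)$. Because
\[
s(p-s+2)-(p+1)=(s-1)(p+1-s)\ge0,
\]
we get $c(t,\eta(t))-c(z^*)=O(|t|^{p+1})$. This again contradicts \eqref{G}.
\end{proof}

\section{A penalty SQP algorithm with probes and Newton steps}

The algorithm has three components. Fix $\sigma\in(0,1)$, $0<\beta_1\le\beta_2$ and a radius $R>0$.

\emph{Inner SQP.} Given $\rho\in(0,1]$, a tolerance $\epsilon>0$ and a current point $x$, choose a symmetric matrix $B$ with $\beta_1I\preceq B\preceq\beta_2I$ and solve
\begin{equation}\label{qp}
\min_d\ \rho\nabla f(x)^Td+\tfrac12d^TBd+\psi\big(F(x)+\nabla F(x)^Td\big).
\end{equation}
With slack variables this is the convex quadratic program (QP) of \cite{LD}. Put
\[
\Delta=c(x)-\psi\big(F(x)+\nabla F(x)^Td\big)-\rho\nabla f(x)^Td .
\]
If $\Delta\le\epsilon^2$, the run ends at $x$. Otherwise it continues from $x^+=x+\alpha d$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ with $P_\rho(x^+)\le P_\rho(x)-\sigma\alpha\Delta$.

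\emph{Trials.} A trial with \emph{anchor} $z$ and \emph{level} $q$ runs Algorithm \ref{defl} at $z$ with $\tau=1/q$ and $\min\{p,q\}$ stages. It keeps its own iterate $x$ and counter $\ell$, initially $z$ and $0$. A \emph{Newton attempt} first checks, in order, that all pivots have modulus at least $1/q$ at $x$. It then computes
\begin{equation}\label{newton}
D(x)=-\Phi'(x)^T\big(\Phi'(x)\Phi'(x)^T\big)^{-1}\Phi(x),
\end{equation}
with $D=0$ if $\Phi$ is empty, and checks that $\|D(x)\|\le4^{-\ell}$. If both checks succeed, it sets $x:=x+D(x)$ and $\ell:=\ell+1$. Otherwise the trial \emph{fails}. Attempts in a failed trial do nothing.

Trials are run one at a time, in rounds. Round $i$ consists of the levels $q=1,\dots,i$. Their common anchor is the latest outer iterate at the start of the round.

\emph{Probes.} Fix an enumeration of $\mathbb Q^n$. It supplies the additional starting points.

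\begin{algorithm}\label{alg}
Given $z_0$, start the first trial. For $j=1,2,\dots$, set $\rho_j=2^{-j}$ and perform the following steps.
\begin{description}
\item[Step 1.] Make $j$ Newton attempts. Let $v_j$ be the resulting iterate of the trial.
\item[Step 2.] Let the probe $w_j$ be the first point of $\mathbb Q^n$ that lies in $\B(z_{j-1},R)\cup\B(v_j,R)$ and has not been a probe before.
\item[Step 3.] Run the inner SQP with $\rho=\rho_j$ and $\epsilon=\rho_j/j$ twice: from whichever of $z_{j-1}$ and $v_j$ has the smaller value of $P_{\rho_j}$, and from $w_j$. After each QP make $j$ Newton attempts. Let $z_j$ be the end point with the smaller value of $P_{\rho_j}$.
\item[Step 4.] Declare the trial failed if $P_{\rho_j}(v_j)>P_{\rho_j}(z_j)+\rho_j/j$. If $p<\infty$, do so also when $\|v_j-z_j\|>1/j$.
\item[Step 5.] If the trial has failed, start the next one.
\end{description}
The output $\{x_k\}$ is the sequence of all iterates of the trials, in the order of their generation.
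\end{algorithm}

The penalty parameter does not enter the Newton steps. In contrast with \cite[Theorem 6.7]{LD}, its rate of decrease will not limit their rate of convergence.

\section{Global convergence}

\begin{assumption}\label{bdd}
The iterates of all inner SQP runs and of all trials lie in one bounded set.
\end{assumption}

We assume this in Sections 5 and 6.1. It holds whenever $c$ has bounded sublevel sets and $f$ is bounded below. Indeed, after adding a constant we have $f\ge0$, so $P_{\rho_j}(z_j)$ is nonincreasing and $\{z_j\}$ is bounded. A trial stays within distance $4/3$ of its anchor. Thus all inner runs start in a bounded set, and by descent they stay in one sublevel set of $c$.

\subsection{The inner iterations}

\begin{lemma}\label{inner}
With constants independent of $\rho$, every inner iterate satisfies $E_\rho(x)\le C\sqrt\Delta$, and every inner step satisfies
\[
P_\rho(x)-P_\rho(x^+)\ge\kappa\max\big\{\Delta,\ \sqrt\Delta\,\|x^+-x\|\big\}.
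\]
Each run is finite. Moreover $E_{\rho_j}(z_j)\le C\rho_j/j$ and $E_0(z_j)\le C\rho_j$.
\end{lemma}
\begin{proof}
Optimality in \eqref{qp} gives $y\in Y$ with $\rho\nabla f+Bd+\nabla Fy=0$ and $y^T(F+\nabla F^Td)=\psi(F+\nabla F^Td)$. So $d$ is uniformly bounded and
\[
\Delta=d^TBd+c(x)-y^TF(x).
\]
It follows that $\beta_1\|d\|^2\le\Delta$ and $E_\rho(x)^2\le\max\{1,\beta_2\}\Delta$. As $\psi$ is convex and Lipschitz,
\[
P_\rho(x+\alpha d)\le P_\rho(x)-\alpha\Delta+C\alpha^2\|d\|^2\qquad(0\le\alpha\le1).
\]
The accepted $\alpha$ is therefore bounded away from zero. Together with $\alpha\Delta\ge\sqrt{\beta_1\Delta}\,\|\alpha d\|$, this proves the decrease estimate. Each step lowers $P_\rho$ by at least $\kappa\epsilon^2$, so the run is finite. The last claims follow from the stopping test and \eqref{Elip}.
\end{proof}

\subsection{The outer iterations}

Let $\Omega$ be the union of the balls $\B(\bar x,R)$ over all cluster points $\bar x$ of $\{z_j\}$ and of $\{v_j\}$.

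\begin{lemma}\label{probe}
Every nonempty open subset of $\Omega$ contains $w_j$ for infinitely many $j$.
\end{lemma}
\begin{proof}
A rational point of $\Omega$ lies in $\B(z_{j-1},R)\cup\B(v_j,R)$ for infinitely many $j$. Only finitely many points precede it in the enumeration, so it is eventually used. A nonempty open set contains infinitely many rational points.
\end{proof}

\begin{theorem}\label{smooth}
The values $c(z_j)$ converge to a number $c^*$, and $c\ge c^*$ on $\Omega$. Every cluster point $z^*$ of $\{z_j\}$ minimizes $c$ on $\B(z^*,R)$ and is D-stationary. If it is feasible, it satisfies \eqref{dstat} with $(\rho,\mu,\lambda)\ne0$, and so is a KKT point or a singular stationary point.
\end{theorem}
\begin{proof}
Step 3 gives $P_{\rho_j}(z_j)\le P_{\rho_j}(z_{j-1})\le P_{\rho_{j-1}}(z_{j-1})+C\rho_j$. Since $\sum\rho_j<\infty$, the bounded sequence $P_{\rho_j}(z_j)$ converges, and $c(z_j)$ has the same limit. By Lemma \ref{probe}, each $x\in\Omega$ is a cluster point of $\{w_j\}$. Thus $P_{\rho_j}(z_j)\le P_{\rho_j}(w_j)$ yields $c^*\le c(x)$. Lemma \ref{inner} gives $E_0(z^*)=0$.

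Let $z^*$ be feasible, and let $y_j$ attain $E_{\rho_j}(z_j)=o(\rho_j)$. Along a subsequence converging to $z^*$, we have $\nabla f(z_j)+\nabla F(z_j)y_j/\rho_j\to0$. Also $c(z_j)-y_j^TF(z_j)=o(\rho_j^2)$, so the components of $y_j/\rho_j$ belonging to inactive inequalities tend to zero. Normalize $(1,y_j/\rho_j)$ and pass to a cluster point.
\end{proof}

For the rest of this section the data are real analytic. We use the gradient inequality of \L ojasiewicz \cite{L}: if $L$ is analytic near $\bar w$, there are $\theta\in(0,1]$ and $C$ such that $|L-L(\bar w)|\le C\|\nabla L\|^{1+\theta}$ near $\bar w$.

\begin{lemma}\label{loj}
For each compact set $K$ there are $\theta\in(0,1]$ and $C,\delta_0>0$ such that
\[
|c(x)-c^*|\le CE_0(x)^{1+\theta}\quad\text{whenever $x\in K$ and $|c(x)-c^*|\le\delta_0$.}
\]
\end{lemma}
\begin{proof}
Put $e_i=(1-\underline y_i)/2$ and parametrize $Y$ by $y_i(\omega)=1-e_i+e_i\sin\omega_i$, $|\omega_i|\le\pi/2$. The function $L(x,\omega)=y(\omega)^TF(x)$ is analytic. By compactness, an inequality $|L-c^*|\le C\|\nabla L\|^{1+\theta}$ holds at all such $(x,\omega)$ with $x\in K$ and $|L-c^*|\le2\delta_0$, for some $\delta_0>0$. Furthermore,
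\[
c-L=\sum_ie_i(|F_i|-F_i\sin\omega_i),\qquad
\Big(\frac{\partial L}{\partial\omega_i}\Big)^2=e_i^2F_i^2\cos^2\omega_i\le2|F_i|(c-L).
\]
Choose $\omega$ so that $y(\omega)$ attains $E_0(x)$. Then $0\le c-L\le E_0(x)^2$ and $\|\nabla L\|\le CE_0(x)$. This proves the claim when $E_0(x)^2\le\delta_0$. In the other case it holds after enlarging $C$.
\end{proof}

The next lemma shows that the objective values converge. It also limits how much the penalty function can gain by accepting extra violation.

\begin{lemma}\label{values}
The values $f(z_j)$ converge to a number $f^*$, and for some $\theta>0$,
\[
-C\rho_j^{1+\theta}\le P_{\rho_j}(z_j)-c^*-\rho_jf^*\le o(\rho_j).
\]
\end{lemma}
\begin{proof}
Lemmas \ref{inner} and \ref{loj} give $|c(z_j)-c^*|\le C\rho_j^{1+\theta}$. Hence $Q_j=(P_{\rho_j}(z_j)-c^*)/\rho_j$ equals $f(z_j)+O(\rho_j^\theta)$ and is bounded. From $P_{\rho_{j+1}}(z_{j+1})\le P_{\rho_{j+1}}(z_j)$ and $\rho_{j+1}=\rho_j/2$ we obtain
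\[
Q_{j+1}\le Q_j+\frac{c(z_j)-c^*}{\rho_j}\le Q_j+C\rho_j^\theta .
\]
The errors form a geometric series. So $Q_j$ converges to some $f^*$, and $f^*\le Q_j+C\rho_j^\theta$.
\end{proof}

The violation at a probe may exceed $c^*$ by far more than $\rho_j$, so its penalty value alone says nothing about $f$. The inner run repairs this, from a neighborhood that does not shrink with $\rho_j$.

\begin{lemma}\label{capture}
Let $c(x')=c^*$ and $\delta>0$. There is a neighborhood $W$ of $x'$ such that, for all large $j$, a run in Step 3 that starts in $W$ ends with a penalty value at most $P_{\rho_j}(x')+2\delta\rho_j$.
\end{lemma}
\begin{proof}
Choose a ball $\B(x',r)$ on which $|f-f(x')|\le\delta$ and the inequality of Lemma \ref{loj} holds. Put $\rho=\rho_j$, $\gamma=1/(1+\theta)<1$ and $G=P_\rho-P_\rho(x')$. Suppose that $G>2\delta\rho$ at the end of the run, and hence at all its iterates.

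Let $x$ be an iterate in the ball. Then $c(x)-c^*\ge G(x)-\delta\rho\ge G(x)/2$. Lemma \ref{loj} and \eqref{Elip} give $E_\rho(x)\ge\kappa G(x)^\gamma-C\rho$. Now $G(x)^\gamma\ge(2\delta\rho)^\gamma$ and $\rho=o(\rho^\gamma)$. For large $j$, Lemma \ref{inner} therefore yields
\[
\sqrt\Delta\ge\kappa G(x)^\gamma>\rho .
\]
So the run does not end at $x$, and $G(x)-G(x^+)\ge\kappa G(x)^\gamma\|x^+-x\|$. By concavity of $t^{1-\gamma}$,
\[
\|x^+-x\|\le C\big(G(x)^{1-\gamma}-G(x^+)^{1-\gamma}\big).
\]
Sum from the starting point $x^0$. The path up to and including a first exit from the ball has length at most $CG(x^0)^{1-\gamma}\le C\|x^0-x'\|^{1-\gamma}$, with $C$ independent of $j$. If $W$ is small, no exit can occur. The run then never ends, contrary to Lemma \ref{inner}.
\end{proof}

These lemmas give the main global result.

\begin{theorem}\label{global}
Let the data be real analytic. Every $x'\in\Omega$ with $c(x')=c^*$ has $f(x')\ge f^*$. In particular, every cluster point of $\{z_j\}$ is an $R$-solution.
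\end{theorem}
\begin{proof}
Fix $\delta>0$. By Lemmas \ref{probe}, \ref{values} and \ref{capture}, infinitely many $j$ satisfy
\[
c^*+\rho_jf^*-C\rho_j^{1+\theta}\le P_{\rho_j}(z_j)\le c^*+\rho_jf(x')+2\delta\rho_j .
\]
Thus $f^*\le f(x')+2\delta$, and $\delta$ is arbitrary. At a cluster point of $\{z_j\}$ the values of $c$ and $f$ are $c^*$ and $f^*$, and Theorem \ref{smooth} completes the proof.
\end{proof}

This section used nothing about $\{v_j\}$ except boundedness. Theorem \ref{global} thus also holds for the first-derivative method obtained by omitting the trials and setting $v_j=z_{j-1}$.

\section{Local convergence}

\subsection{Rapid convergence to a solution}

We first recall the standard behavior of Newton's method for an underdetermined system; cf.\ \cite{BI}.

\begin{lemma}\label{newt}
Let $\Phi$ be $C^1$ near a zero $\bar x$ at which $\Phi'$ has full row rank. For $x^0$ near $\bar x$, the iteration $x^{\ell+1}=x^\ell+D(x^\ell)$ satisfies $\|D(x^\ell)\|\le C4^{-\ell}\|x^0-\bar x\|$ and converges Q-superlinearly to a zero $\hat x$ of $\Phi$. If $\Phi$ is $C^{1,\nu}$, then $\|x^{\ell+1}-\hat x\|\le C\|x^\ell-\hat x\|^{1+\nu}$.
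\end{lemma}
\begin{proof}
Let $\varpi$ be a modulus of continuity of $\Phi'$ near $\bar x$. Since $\Phi(x)+\Phi'(x)D(x)=0$,
\[
\|D(x+D(x))\|\le C\|\Phi(x+D(x))\|\le C\varpi(\|D(x)\|)\,\|D(x)\|.
\]
Also $\|D(x^0)\|\le C\|x^0-\bar x\|$. By induction the iterates stay near $\bar x$, and each step is at most a quarter as long as the preceding one. They converge to a zero $\hat x$, and $\frac23\|D(x^\ell)\|\le\|x^\ell-\hat x\|\le\frac43\|D(x^\ell)\|$. The displayed estimate now gives the rates.
\end{proof}

\begin{lemma}\label{trial}
Let $E_0(z^*)=0$ and let $q$ be sufficiently large. For every anchor in some neighborhood of $z^*$, the Newton attempts of the trial of level $q$, if continued indefinitely, all succeed. The iterates converge to a point $\hat x\in Z$, which tends to $z^*$ with the anchor.
\end{lemma}
\begin{proof}
By Lemma \ref{structure}, the trial uses $\Phi^*$, of which $z^*$ is a regular zero, and the pivots exceed $1/q$ in modulus near $z^*$. Apply Lemma \ref{newt}.
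\end{proof}

With Proposition \ref{defB}, this is already a local convergence result at every D-stationary point with growth of order $p$. By Proposition \ref{growth}(1), it covers the points treated in \cite[Section 6]{LD}, using second derivatives only. We now show that Algorithm \ref{alg} finds a successful trial and keeps it.

\begin{theorem}\label{main}
Under Assumption \ref{bdd}, Algorithm \ref{alg} starts only finitely many trials in each of the following cases.
\begin{itemize}
\item[(A)] The data are real analytic and $p=\infty$. Then $\{x_k\}$ converges to an $R$-solution $\hat x$, and
\[
\|x_{k+1}-\hat x\|=O(\|x_k-\hat x\|^2).
\]
\item[(B)] The data are $C^p$ with $p<\infty$, and $\{z_j\}$ converges to a point $z^*$ with growth of order $p$. Then $z^*$ is a local solution and $x_k\to z^*$ Q-superlinearly. For $C^{p,\nu}$ data,
\[
\|x_{k+1}-z^*\|=O(\|x_k-z^*\|^{1+\nu}).
\]
\end{itemize}
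\end{theorem}
\begin{proof}
Consider any trial whose attempts, if continued indefinitely, all succeed, and let $\hat x$ be the limit of its iterates. If it is the current trial in outer iteration $j$, it has taken at least $j$ steps when $v_j$ is defined. Hence
\begin{equation}\label{vj}
\|v_j-\hat x\|\le\sum_{\ell\ge j}4^{-\ell}=\tfrac43\rho_j^2 .
\end{equation}

\emph{The number of trials is finite.} Suppose not. Then every trial fails, and the anchors of the rounds form an infinite subsequence of $\{z_j\}$. Let $z^*$ be a cluster point of the anchors; in case (B) it is the given limit. We have $E_0(z^*)=0$. Fix $q$ as in Lemma \ref{trial}. There are arbitrarily late trials of level $q$ with anchors arbitrarily close to $z^*$. Such a trial satisfies \eqref{vj} with $\hat x\in Z$ and can fail only in Step 4. The constants below do not depend on which of these trials is taken.

In case (A), $z^*$ is a local solution by Theorem \ref{global}. Proposition \ref{defA} gives $c(\hat x)=c^*$ and $f(\hat x)=f^*$. By \eqref{vj} and Lemma \ref{values},
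\[
P_{\rho_j}(v_j)\le c^*+\rho_jf^*+C\rho_j^2\le P_{\rho_j}(z_j)+C\rho_j^{1+\theta}.
\]

In case (B), Proposition \ref{defB} gives $\hat x=z^*$, so
\[
P_{\rho_j}(z_j)\le P_{\rho_j}(v_j)\le P_{\rho_j}(z^*)+C\rho_j^2 .
\]
For large $j$, Theorem \ref{smooth} gives $c(z_j)\ge c(z^*)$. It follows that $f(z_j)-f(z^*)\le C\rho_j$ and $c(z_j)-c(z^*)\le C\rho_j$. By \eqref{G}, $\|z_j-z^*\|\le C\rho_j^{1/p}$. Therefore $\|v_j-z_j\|\le C\rho_j^{1/p}$ and
\[
P_{\rho_j}(v_j)-P_{\rho_j}(z_j)\le\rho_j\big(f(z^*)-f(z_j)\big)+C\rho_j^2\le C\rho_j^{1+1/p}.
\]

Every positive power of $\rho_j$ is $o(1/j)$. In both cases, a sufficiently late trial of this kind passes Step 4 at every outer iteration and never fails. This is a contradiction.

\emph{The rate.} The last trial need not be the one just constructed. It never fails, however, so its steps are summable and $x_k$ converges to some $\hat x$. Its first pivot is continuous at $\hat x$ and has modulus at least $1/q$ there, where $q$ is its level. The same then follows for the second pivot, and so on. By Lemma \ref{structure}(1), $\Phi$ is $C^1$ near $\hat x$ with a Jacobian of full row rank. Also $\Phi(x_k)=-\Phi'(x_k)D(x_k)\to0$. Lemma \ref{newt}, applied at $\hat x$ to a tail of $\{x_k\}$, gives all the stated rates.

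\emph{The limit.} In case (A), Steps 3 and 4 give $0\le P_{\rho_j}(v_j)-P_{\rho_j}(z_j)\le\rho_j/j$ for large $j$. With \eqref{vj} and Lemma \ref{values}, this yields
\[
c(\hat x)+\rho_jf(\hat x)=c^*+\rho_jf^*+o(\rho_j).
\]
So $c(\hat x)=c^*$ and $f(\hat x)=f^*$. Since $v_j\to\hat x$, we have $\B(\hat x,R)\subset\Omega$. Theorems \ref{smooth} and \ref{global} show that $\hat x$ is an $R$-solution.

In case (B), $\|v_j-z_j\|\le1/j$ gives $\hat x=z^*$. This point is a local solution by Theorem \ref{smooth} and \eqref{G}.
\end{proof}

The rate does not hide a growing amount of inner work. During the last trial, consecutive Newton steps are separated by at most one QP and, by the proof of Lemma \ref{inner}, a bounded number of evaluations. In case (A), accuracy $\epsilon$ thus costs $O(\log\log(1/\epsilon))$ QPs, linear systems and evaluations, with constants depending on the problem and the run. Each QP is followed by $j$ Newton steps, so the proportion of evaluation points that are Newton iterates tends to one. Hence $1+\nu$ is also attained as an R-order per evaluation point in case (B).

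\subsection{Sharpness of the assumptions and of the order}

Consider any deterministic method that learns about the data only through their values and derivatives, of all existing orders, at the points it queries. Its iterates count as queries. We use a resisting oracle in the manner of \cite{NY}.

\begin{theorem}\label{lower}
Let $a,b$ be positive integers with $p=ab\ge2$. Let $\nu\in[0,1]$, $r_0=1$ and $r_{k+1}=r_k^{1+\nu}/16$. For every such method there is an infeasible problem in $\R^2$ with the following properties.
\begin{itemize}
\item[(1)] It has exactly one local solution $x^*$, and \eqref{ab} holds there.
\item[(2)] Its data are $C^{p,\nu}$ if $\nu>0$, and $C^{p-1,1}$ if $\nu=0$.
\item[(3)] For every $k\ge1$, the $k$th query is at distance at least $r_k$ from $x^*$.
\end{itemize}
Thus the R-order is at most $1+\nu$, and for $\nu=0$ the error is at least $16^{-k}$. The latter bound also holds for some $C^\infty$ problem with exactly one local solution.
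\end{theorem}
\begin{proof}
Let $\xi:\R\to\R$ be an increasing bi-Lipschitz function with zero $t^*$, to be chosen below. Take
\[
f=x_2,\qquad h\equiv1,\qquad g=\big(x_2,\ x_2^a-\xi(x_1)^p,\ x_2^a+\xi(x_1)^p\big),\qquad x^*=(t^*,0).
\]
The minimizers of $c$ form the set $S=\{x_2\ge|\xi(x_1)|^b\}$. For $0<\lambda<1$, the scaling $(\xi,x_2)\mapsto(\lambda\xi,\lambda^bx_2)$ lowers $c$ outside $S$, preserves $S$, and lowers $f$ on $S\setminus\{x^*\}$. So $x^*$ is the only local solution.

If $0\le x_2<|\xi|^b$, then $c-1=|\xi|^{ab}-x_2^a\ge(|\xi|^b-x_2)^a$. If $-1\le x_2<0$, then $c-1\ge\max\{|x_2|,|\xi|^p\}\ge2^{-a}(|\xi|^b-x_2)^a$. On $S$ we have $f=\max\{|x_2|,|\xi|^b\}$. These estimates prove (1).

To construct $\xi$, fix a $C^\infty$ function $\chi:\R\to[0,1]$ supported in $(-1,1)$, with $\chi=1$ on $[-\frac12,\frac12]$ and $|\chi'|\le3$. Start with $t_0=0$ and $\xi_0(t)=t$. Suppose that $\xi_k(t)=t-t_k$ on $J_k=[t_k-r_k,t_k+r_k]$. When query $k+1$ arrives, choose $\delta_k=\pm2r_{k+1}$ so that $t_{k+1}=t_k+\delta_k$ is at distance at least $2r_{k+1}$ from its first coordinate. Set
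\[
\xi_{k+1}(t)=\xi_k(t)-\delta_k\,\chi\big((t-t_k)/r_k\big),
\]
and answer the query using $\xi_{k+1}$. Since $3r_{k+1}<r_k/2$, the interval $J_{k+1}$ lies in the middle half of $J_k$, and $\xi_{k+1}(t)=t-t_{k+1}$ on it.

The $\xi_k$ converge uniformly to a function $\xi$ that vanishes at $t^*=\lim t_k$ and is $C^\infty$ elsewhere. All changes after query $k$ are supported in $J_k$, which contains $t^*$ and is at distance at least $r_k$ from the first coordinate of that query. So all answers agree with $\xi$, and (3) holds.

On $J_k\setminus J_{k+1}$, with $u=(t-t_k)/r_k$,
\begin{equation}\label{xi}
\xi(t)=r_k\big(u\mp\tfrac18r_k^\nu\chi(u)\big).
\end{equation}
Hence $\frac58\le\xi'\le\frac{11}8$ off $t^*$, and $\xi$ is bi-Lipschitz. By \eqref{xi}, $(\xi^p)^{(i)}=O(r_k^{p-i})$ on $J_k\setminus J_{k+1}$ for $i\le p$, so $\xi^p$ is $C^{p-1,1}$. Moreover,
\[
(\xi^p)^{(p)}(t)=p!+\sum_kr_k^\nu\,\zeta_k\big((t-t_k)/r_k\big)\qquad(t\ne t^*),
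\]
where the $\zeta_k$ are supported in $\frac12\le|u|\le1$ and uniformly bounded in $C^1$. For $\nu>0$ the terms have disjoint supports and uniformly bounded $\nu$-H\"older constants, so their sum is $\nu$-H\"older. This proves (2).

For the last claim, run the construction with $\nu=0$ and the single inequality $g=x_2-\exp(-\xi(x_1)^{-2})$. By \eqref{xi}, $\xi^{(i)}(t)=O(|t-t^*|^{1-i})$ near $t^*$ for every $i$. All derivatives of the exponential term thus tend to zero at $t^*$, and $g$ is $C^\infty$. The only local solution is again $(t^*,0)$.
\end{proof}

For instance, quadratic growth at both levels gives quadratic convergence for $C^{4,1}$ data, while no method is superlinear on all such problems with $C^{3,1}$ data.

\section{Worked examples}

The following computations are exact; we report no numerical experiments.

In problem \eqref{ex}, the only local solution is $(1,0)$, so Theorem \ref{main}(A) makes it the limit for every $R>0$, provided the iterates are bounded. In the exact run there, $A=\emptyset$ and $\varphi=h$. The objective is not admitted at stage 1. Stage 2 selects $\partial h/\partial x_2$ and admits $f$, and stage 3 selects $X_1f$. The result is
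\[
\Phi^*(x)=\Big(2x_1^2x_2+4x_2^3,\ \ 2(x_1-1)+\frac{12x_1x_2}{x_1^2+6x_2^2}\Big),
\]
whose Jacobian at $(1,0)$ is the nonsingular matrix $\left(\begin{smallmatrix}0&2\\2&12\end{smallmatrix}\right)$.

Problem (TP5) of \cite{LD} minimizes $(x_1-2)^2+x_2^2$ subject to $(1-x_1)^3\ge x_2$ and $x\ge0$. Its solution $(1,0)$ is not a KKT point and is not covered by the local theory of \cite{LD}. Three stages give
\[
\Phi^*(x)=\big(x_2-(1-x_1)^3,\ 6(x_1-1)\big).
\]
Once this system has been identified, two Newton steps reach $(1,0)$ exactly.

Problem (TP4) of \cite{LD} minimizes $x$ subject to $x^2\ge1$ and $x\ge2$. Started at $-4$, the method of \cite{LD} stops at the infeasible point $-1$. This is a strict local minimizer of $c$, with $c(-1)=3$, so a small radius $R$ does not exclude it. But $c(x)=3-x-x^2<3$ on $(0,1)$. For $R>1$ the only $R$-solution is therefore the true minimizer $2$.

\section{Conclusion}

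For analytic problems with bounded iterates, D-stationarity of the limit can be strengthened to local optimality for the least-violation problem, and the quadratic rate needs no regularity assumption. For data of finite smoothness, the number of derivatives needed for rapid convergence is the product of the growth orders of the two levels.

These results concern Algorithm \ref{alg}, not the unmodified method of \cite{LD}, and they do not include its quasi-Newton variant. They assume exact arithmetic, and the lists in Algorithm \ref{defl} can grow exponentially with the number of stages. A stable implementation, and bounds on the initial phase for structured problems, remain to be found.

\end{document}
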